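# SIEVE: Exact, Private and Byzantine-Robust Federated Optimization with an Order-Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $2f$-redundancy, the non-faulty agents of a federated system share a minimizer. It therefore makes sense to publish that minimizer exactly while hiding everything else about their objectives. We ask how fast this can be done when agents keep no private state and answer from one gradient at the broadcast point, as in federated SGD with one local step. The best error after $k$ rounds is a stretched exponential $\exp(-k^{\theta})$. For fixed dimension $d$ and large condition number $\kappa$, the optimal $\theta$ has order $\kappa^{-3/2}$ if $d=2$ and order $\kappa^{-d}$ if $d\ge3$. This order is attained by SIEVE, a noise-free algorithm with one-bit answers that tolerates any Byzantine minority and is $(0,\delta)$-differentially private over an infinite horizon. The matching lower bound holds for every finite $\epsilon$, every $\delta<1/(N-f)$, and every noise schedule, step-size rule and aggregation filter.

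**Keywords:** Federated optimization, Differential privacy, Byzantine robustness, Exact convergence, Lower bounds

## 1. Introduction

In federated optimization, a coordinator repeatedly broadcasts a model, and $N$ agents respond with updates computed from their own objectives. The updates can expose those objectives, and up to $f$ agents may be Byzantine. When privacy is not required, $2f$-redundancy allows exact convergence at a linear rate [2, 3].

Lu and Wu [1] aim to add differential privacy (DP) while keeping exact convergence. Their algorithm, DPF-SGD, combines private step sizes, decaying Laplace noise and a comparative elimination filter. Its privacy theorem calibrates the noise to a fixed horizon, whereas its convergence results concern an infinite one.

The two guarantees cannot be merged if an objective may be replaced by an arbitrary other one. Applying pure DP $N$ times would give two problems with different minimizers the same null events, and exact convergence rules this out.

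Redundancy suggests a consistent version of the goal. If one objective is replaced and the problem remains redundant, the minimizer does not move, and the obstruction disappears. An agent with private memory could then approximate the minimizer by itself before speaking. The agents of DPF-SGD, however, restart from the public model in every round. This leads to our question: *can such agents reveal the minimizer exactly and almost nothing else, and if so, how fast?*

**Our contribution.** Put $a=3/2$ for $d=2$ and $a=d$ for $d\ge3$. Constants $c_d,C_d>0$ depend only on $d$, and $c,C>0$ depend only on $d$ and $\kappa$. Their values may change between occurrences.

- **Exact Convergence:** For every $f<N/2$, SIEVE has error at most $2\exp(-c\sqrt\delta\,k^{\theta_1})$ in every execution, where $\theta_1\ge c_d\kappa^{-a}$ (Theorem 1).
- **Differential Privacy:** Its infinite transcript is $(0,\delta)$-private under arbitrary changes of the objectives that keep the minimizer. The agents use no randomness (Theorem 2).
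- **Optimality:** For large $\kappa$ and $\delta<1/(N-f)$, no private protocol of this architecture achieves an exponent above $C_d\kappa^{-a}$ (Theorem 3). Noise and private step sizes can thus improve the exponent by at most a factor depending on $d$. In particular, linear convergence is impossible.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 constructs SIEVE. Sections 5 and 6 analyze convergence and privacy, and Section 7 concludes. The lower bound is proved in the Appendix.

## 2. Related Work

### 2.1. Accuracy–Privacy Trade-offs

Huang, Mitra and Vaidya [4] formulated DP for the transcript of a distributed optimization algorithm. Nozari, Tallapragada and Cortés [5] proved an impossibility result for asymptotically stable algorithms with additively perturbed messages. A recent method with local updates [6] is private over an infinite horizon, but converges to a randomly perturbed point.

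Wang and Nedić [7] obtain exact convergence with a finite budget for adjacent objectives whose gradients agree near the optimum. We allow the gradients to differ at every other point. Asi et al. [8] show that a common minimizer permits an error that is nearly exponentially small in the sample size. Under their adjacency relation, a positive error floor remains.

To our knowledge, neither an exact algorithm nor a bound on the rate was known for the problem studied here.

### 2.2. Revealing Only the Output

Protocols that reveal only their output were studied by Kushilevitz [9], and approximate versions by Feigenbaum, Jaggard and Schapira [10]. Asking ordered questions and stopping at the first positive answer is the principle behind the privacy of the Dutch auction [11]. We combine it with greedy multiscale packing, as in the study of sphere packings [12], and with random shifting [13]. Moran and Nesterova [14] study reconstruction from approximate distance queries. There the secret is the point itself, whereas here it is the distortion in the answers.

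The lower bound uses nested hard instances in the style of Nemirovski and Yudin [15], the Hellinger approach to singularity of measures due to Kakutani [16], and the product structure of transcript likelihoods [17]. The exponent itself comes from a geometric estimate, Lemma 4.

## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

Let $d\ge2$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, where $\kappa=L/\mu>1$. After scaling, $\mu=1-\rho$ and $L=1+\rho$, with $\rho=(\kappa-1)/(\kappa+1)$. For $q\in\mathcal F$, the function $q-\frac12\|\cdot\|^2$ has a $\rho$-Lipschitz gradient. Hence, if $w^*$ minimizes $q$,

$$\|\nabla q(x)-(x-w^*)\|\le\rho\|x-w^*\|.\tag{1}$$

Balls $B(x,r)$ are closed, and $|\cdot|$ applied to a subset of $\mathbb R^d$ denotes volume. The Hellinger metric is given by $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Its square is jointly convex and does not increase under post-processing. The *overlap* of two laws is one minus their total variation distance.

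The *likelihood ratio* of $P'$ to $P$ is the density of the part of $P'$ that is absolutely continuous with respect to $P$. Along a filtration, these ratios converge $P$-almost surely to the ratio $Z_\infty$ on the limiting $\sigma$-field. Moreover,

$$P(Z_\infty=0)=\sup\{P(E):P'(E)=0\},\tag{2}$$

where $E$ ranges over that $\sigma$-field. Both facts follow by considering the martingales of densities with respect to $(P+P')/2$.

### 3.2. System Model

Let $N>2f$. An *instance* gives each of at least $N-f$ non-faulty agents an objective $q^i\in\mathcal F$. These objectives have a common minimizer $w^*\in B(0,1)$.

For $f\ge1$, having a common minimizer is equivalent to $2f$-redundancy [2], which requires all sums of at least $N-2f$ non-faulty objectives to have the same minimizer. Indeed, subtracting the optimality conditions for $S$ and $S\cup\{i\}$ gives $\nabla q^i(w^*)=0$, and the converse is immediate.

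**Definition 1 (One-step protocol).** In round $k$, the coordinator broadcasts a query $x_k$ and any auxiliary data, drawn from a law that depends on the transcript so far. Each non-faulty agent $i$ then uses fresh private randomness to send a message whose law depends only on the transcript and on $\nabla q^i(x_k)$. Messages lie in arbitrary standard Borel spaces. The estimate $\bar w_k$ is any function of the first $k$ rounds.

This includes DPF-SGD with one local step and with deterministic or freshly drawn step sizes. It also allows clipping, quantization, adaptive noise and arbitrary computation at the coordinator.

### 3.3. Threat Model

All messages are public, and the coordinator is honest but curious. Byzantine agents may respond arbitrarily to everything they have observed. Two instances are *adjacent* if they have the same minimizer and differ in one non-faulty objective.

**Definition 2.** A protocol is *$(\epsilon,\delta)$-private* if, for all adjacent instances and every Byzantine strategy, the laws $P,P'$ of the infinite transcript satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.

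### 3.4. Design Objectives

A protocol *achieves exponent $\theta$* if, for every instance and Byzantine strategy, almost surely $\|\bar w_k-w^*\|\le\exp(-k^\theta)$ for all large $k$. We seek the supremum $\theta^*$ of the exponents achieved by $(\epsilon,\delta)$-private one-step protocols.

## 4. Proposed SIEVE

### 4.1. The Leakage of a Single Test

A *test* is a pair $(x,S)$ with $S\subset\mathbb R^d$ compact. An agent with objective $q$ answers $1$ if some $u\in S$ satisfies

$$\|\nabla q(x)-(x-u)\|\le\rho\|x-u\|,$$

and answers $0$ otherwise. For $S=B(x,r)$, the test asks whether $\|\nabla q(x)\|\le Lr$.

**Lemma 1.** If $w^*\in S$, the answer is $1$. If the answer is $1$, then some $u\in S$ satisfies

$$\|u-w^*\|\le\rho(\|u-x\|+\|w^*-x\|),\tag{3}$$

and consequently $\|w^*-x\|\le\kappa\|u-x\|$.

*Proof.* The first claim is (1). Combining (1) with the test inequality gives (3). The last claim follows from $\|u-w^*\|\ge\|w^*-x\|-\|u-x\|$. ∎

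The answer to a ball test can depend on the objective only when $r<\|w^*-x\|\le\kappa r$. For large $\kappa$, this annulus is far larger than the ball being tested.

### 4.2. Overview of SIEVE

We pack almost all of space with sets of many sizes and test the smallest first. Each set is placed so that its ambiguous region misses every set tested later. If $w^*$ lies in one of the sets, the search stops before any ambiguous question is asked. A random shift makes this event likely for every $w^*$. Each search halves the error, and successive searches use finer packings so that their failure probabilities are summable.

### 4.3. Construction of SIEVE

#### 4.3.1. The Pattern

The *pattern* is an ordered list of tests $(y_l,S_l)$, and we write $\Gamma=\bigcup_lS_l$.

For $d\ge3$, it is the single test with $y_0=0$ and $S_0=B(0,1/(2\kappa))$. For $d=2$, put $b=1/(6\kappa)$ and take

$$y_l=(3bl,0),\qquad S_l=y_l+[-2b,-b]\times[-b/\sqrt\kappa,\ b/\sqrt\kappa],\qquad l=0,\dots,\lfloor\kappa\rfloor .$$

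The planar pattern uses the direction of the gradient as well as its length. In dimension $d$, such a row of thin boxes has volume of order $\kappa^{-3(d-1)/2}$. This exceeds the order $\kappa^{-d}$ of the ball only when $d=2$.

**Lemma 2.**

(a) $\|y_l\|\le1/2$ and $S_l\subset B(y_l,1/(2\kappa))$. In particular, $\Gamma\subset B(0,1)$.

(b) Test $l$ is answered $0$ if $\|w^*\|>1$, or if $w^*\in S_{l'}$ for some $l'>l$.

(c) $|\Gamma|\ge c_d\kappa^{-a}$, and $|\{x:0<\operatorname{dist}(x,\Gamma)\le t\}|\le C_dt$ for $0<t\le1$.

*Proof.* Part (a) is immediate. By (a) and Lemma 1, an answer $1$ implies $\|w^*\|\le1$.

Now let $d=2$, $u\in S_l$ and $w^*\in S_{l'}$ with $l'>l$. The first coordinates of $u-y_l$ and $w^*-y_l$ have opposite signs. Each has absolute value at least $(1+1/\kappa)^{-1/2}$ times the length of its vector. Since $(1+1/\kappa)^{-1/2}\ge1-1/(2\kappa)>\rho$, inequality (3) fails. This proves (b).

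Part (c) is clear for a ball. For $d=2$, we have $|\Gamma|\ge2\kappa b^2/\sqrt\kappa=\kappa^{-3/2}/18$. If $t<b$, each of the at most $2\kappa$ rectangles has a collar of area at most $10bt$. If $t\ge b$, the whole neighborhood fits in a $3\times4t$ rectangle. ∎

#### 4.3.2. The Packing

Work on the torus $\mathbb R^d/\mathbb Z^d$, and let $r_j=2^{-j-2}$. For $j=0,\dots,n$ in turn, repeat the following step for as long as possible: choose $v$ such that $B(v,r_j)$ misses all copies of $\Gamma$ placed so far, and place the copy $v+r_j\Gamma$. Each level terminates because the copies are disjoint. The result is the *packing of depth $n$*. The copy $v+r\Gamma$ carries the tests $(v+ry_l,\ v+rS_l)$.

With $C_d$ from Lemma 2(c), set

$$\gamma=\max\{1,\ 4C_d/|\Gamma|\},\qquad z=1+\frac1{2\gamma}.$$

Given $\delta\in(0,1)$, let $n_s$ be the least integer such that $2\gamma z^{-n_s}\le\delta/(s(s+1))$.

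**Algorithm 1: SIEVE**

Set $o_1=0$. For stages $s=1,2,\dots$, do the following.

1. Translate and rescale so that $B(o_s,2^{1-s})$ is the unit ball.
2. Extend the packing of depth $n_s$ periodically, and translate it by a fresh uniform vector in $[0,1)^d$.
3. List the copies that meet the unit ball in the **reverse** order of their placement. Order periodic translates of the same copy by any fixed rule.
4. Replace each copy by its tests, in pattern order. Append the tests $(y,B(y,1/(2\kappa)))$ for $y$ in a fixed finite $1/(2\kappa)$-net of the unit ball.
5. Broadcast one test per round until more than $N/2$ agents answer $1$. Let $o_{s+1}$ be the query point of that test.

The estimate $\bar w_k$ is the most recently computed center.

## 5. Convergence Analysis

**Lemma 3.** The packing of depth $n$ leaves uncovered a volume of at most $2\gamma z^{-n}$.

*Proof.* Let $U_j$ be the uncovered volume after level $j$, with $U_{-1}=1$. Level $i$ has $(U_{i-1}-U_i)/(r_i^d|\Gamma|)$ copies. After level $j$, every uncovered point is within $r_j$ of a copy. Lemma 2(c) therefore gives

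$$U_j\le\frac\gamma4\sum_{i=0}^j2^{i-j}(U_{i-1}-U_i).$$

Put $G=\sum_{j=0}^nU_jz^j$. Since $z\le3/2$, we have $\sum_{j\ge i}2^{i-j}z^j\le4z^i$. Hence

$$G\le\gamma\sum_{i=0}^n(U_{i-1}-U_i)z^i\le\gamma\bigl(1+(z-1)G\bigr)=\gamma+\frac G2 .$$

Thus $U_nz^n\le G\le2\gamma$. ∎

**Theorem 1.** Let $f<N/2$ and $\theta_1=1/(4\gamma d+1)$, so that $\theta_1\ge c_d\kappa^{-a}$. Every execution of SIEVE satisfies

$$\|\bar w_k-w^*\|\le2\exp\bigl(-c\sqrt\delta\,k^{\theta_1}\bigr)\qquad\text{for all }k.$$

*Proof.* Suppose that $w^*$ lies in the unit ball of stage $s$. Some appended test contains $w^*$, and the non-faulty agents form a majority, so the stage ends. The test that ends it was answered $1$ by at least one non-faulty agent. By Lemmas 1 and 2(a), its query point is within $1/2$ of $w^*$. By induction, $\|o_{s+1}-w^*\|\le2^{-s}$ in the original coordinates.

The copies listed in stage $s$ are disjoint, lie in $B(0,2)$, and have volume at least $r_{n_s}^d|\Gamma|$ each. The stage thus lasts at most $C2^{dn_s}$ rounds. Since $z^{2\gamma}\ge2$ and $z^{n_s}\le6\gamma s^2/\delta$, this is at most $C(s^2/\delta)^{2\gamma d}$.

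The first $s$ stages therefore take at most $C\delta^{-2\gamma d}s^{4\gamma d+1}$ rounds. After $k$ rounds, at least $c\sqrt\delta\,k^{\theta_1}-1$ stages are complete. ∎

## 6. Privacy Analysis

### 6.1. $(0,\delta)$-Differential Privacy

**Theorem 2.** SIEVE is $(0,\delta)$-private. The same bound holds when all non-faulty objectives change at once, provided that the minimizer stays the same.

*Proof.* Fix $w^*$, the non-faulty set and a Byzantine strategy. Define an *ideal execution*, in which every non-faulty agent answers the test $(x,S)$ with $\mathbf 1[w^*\in S]$. Its law does not depend on the objectives. In each of its stages, $w^*$ lies in the current unit ball.

Let $\mathcal E$ be the event that $w^*$ lies in a copy of $\Gamma$ in every stage of the ideal execution. The shifts are fresh and uniform, so Lemma 3 gives

$$\Pr(\mathcal E^c)\le\sum_{s\ge1}\frac\delta{s(s+1)}=\delta .$$

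Consider a stage in which $w^*$ lies in a copy, and let $v+r\Gamma$ be listed before that copy. The copy containing $w^*$ was either placed earlier on the torus or is another periodic translate of $v+r\Gamma$. In both cases $w^*\notin B(v,r)$.

By Lemma 2(b), every non-faulty agent answers $0$ to all tests that precede the one containing $w^*$. By Lemma 1, every non-faulty agent answers $1$ to that test, which ends the stage.

Couple the real and ideal executions by using the same shifts and Byzantine coins. They coincide on $\mathcal E$, whatever the objectives are. Any two real transcript laws are therefore within total variation distance $\delta$. ∎

**Remark 1 (Multiple local steps).** Theorems 1 and 2 use the gradient only through (1). After $\mathcal T$ local steps of size $2/(\mu+L)$, the difference between the broadcast point and the local model satisfies (1) with $\rho^{\mathcal T}$ in place of $\rho$. Both theorems then hold with $\kappa$ replaced by $(1+\rho^{\mathcal T})/(1-\rho^{\mathcal T})\le1+\kappa/\mathcal T$.

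### 6.2. The Price of Privacy

**Theorem 3.** For each $d\ge2$ there are constants $\kappa_0(d)$ and $C_d$ with the following property. Let $\kappa\ge\kappa_0(d)$, $\theta_2=C_d\kappa^{-a}$, $0\le\epsilon<\infty$ and $\delta\ge0$. For every $(\epsilon,\delta)$-private one-step protocol, there is an instance on which, with probability at least $1-(N-f)\delta$,

$$\|\bar w_k-w^*\|\ge\exp(-k^{\theta_2})\qquad\text{for all large }k.$$

In this instance all non-faulty agents hold the same objective, and the $f$ faulty agents send a constant message.

The proof is in the Appendix. Together, the three theorems answer our question.

**Corollary 1.** For $\kappa\ge\kappa_0(d)$, $f<N/2$, $0\le\epsilon<\infty$ and $0<\delta<1/(N-f)$,

$$\theta^*=\begin{cases}\Theta(\kappa^{-3/2}),&d=2,\\[2pt] \Theta_d(\kappa^{-d}),&d\ge3.\end{cases}$$

The implied constants do not depend on $N$, $f$, $\epsilon$ or $\delta$.

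For $f=0$, the upper limit on $\delta$ is sharp. Running gradient descent openly with one uniformly chosen agent is $(0,1/N)$-private and converges linearly.

## 7. Conclusion

Exact convergence, infinite-horizon privacy and tolerance of a Byzantine minority are compatible for stateless agents that share a minimizer. For ill-conditioned problems, the best rate is a stretched exponential, and we have determined its exponent up to a factor depending on the dimension. SIEVE is far too slow for large models, and Theorem 3 shows that its small exponent is unavoidable in this architecture.

Our lower bound is restricted to one local step and large $\kappa$. It includes $\delta=0$, but does not decide whether pure DP permits exact convergence at some slower rate.

## Appendix

Throughout, $K=\kappa/5$ is large in terms of $d$. Section A.1 shows that removing a few candidate minimizers leaves a large, well-connected set. Section A.2 deduces that locating the minimizer in $R$ rounds leaks at least a small negative power of $R$. Section A.3 adds these leaks over infinitely many scales.

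### A.1. Robust Sets of Candidates

Call $u,v\ne x$ *linked from $x$* if

$$\|u-v\|\le(1-1/K)(\|u-x\|+\|v-x\|).$$

Suppose that $u,v$ are not linked and that $s=\|u-x\|\le t=\|v-x\|$. Let $\alpha$ be the angle between $x-u$ and $v-x$. The identity $\|u-v\|^2=(s+t)^2-2st(1-\cos\alpha)$ gives $1-\cos\alpha\le4t/(Ks)$. Hence

$$\alpha^2\le\frac{20\,\|v-x\|}{K\,\|u-x\|}.\tag{4}$$

Divide $\Omega=[0,1)^d$ into *cells* of side $\eta=2^{-n}$, with $n\ge1$. In statements about distances and links, a cell stands for its center. Fix a small constant $c_*=c_*(d)\le1/320$, specified below, and an integer $p$ with $c_*K/2<2^p\le c_*K$.

A union $A$ of cells is *robust* if it satisfies the following two conditions.

**(R1)** Every dyadic cube $Q\subset\Omega$ of side at least $\eta$ that meets $A$ has $|A\cap Q|\ge K^{-d}|Q|$.

**(R2)** Let $w$ be a cell of $A$, and let $x$ be any point with $K\eta\le D:=\|w-x\|\le1/K$. Let $Q'$ be the dyadic cube containing $w$ with diameter $\ell\in(D/4,D/2]$, and let $Q$ be its $p$-th ancestor. Then there are cells $u$ of $A\cap Q'$ and $v$ of $A\cap Q$, linked from $x$, with $\|v-x\|\ge2D$.

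In (R2), $Q'$ is a union of cells and $Q\subset\Omega\cap B(x,2^pD)$. Unions of robust sets are robust. Thus, for each union of cells $E$, there is a largest robust subset $A(E)$ of $\Omega\setminus E$, and it decreases as $E$ grows.

**Lemma 4.** There is $\sigma=C_d\kappa^{-a}\le1$ such that $|\Omega\setminus A(E)|\le\eta^{-\sigma}|E|$ for all $n$ and $E$.

*Proof.* Start with the cells outside $E$, called *survivors*. If (R1) fails, delete the survivors in the offending cube $Q$. If (R2) fails, delete the survivors in $Q'$. In both cases, *charge* the deleted volume to $Q$. Repeat until the survivors form a robust set.

**Step 1: Each cube $Q$ is charged at most $\beta|Q|$, where $\beta=C_dK^{-a}$.** Condition (R1) charges $Q$ at most once, by at most $K^{-d}|Q|$.

The deletions charged to $Q$ by (R2) involve distinct cubes of a common diameter $\ell$. Split these cubes into $C_d$ classes, within which they are at mutual distance at least $12\ell$. List one class in order of deletion as $Q'_1,\dots,Q'_m$, with violating pairs $(w_i,x_i)$ and distances $D_i\in[2\ell,4\ell)$.

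For $j>i$, the cell $w_j$ was still a survivor when $Q_i'$ was emptied, and $\|w_j-x_i\|\ge2D_i$. It was therefore linked from $x_i$ to no survivor in $Q_i'$. By (4), the angle between $w_j-x_i$ and $x_i-w_i$ is at most $\sqrt{20c_*}\le1/4$. The sum $w_j-w_i$ of these vectors also makes an angle of at most $1/4$ with $x_i-w_i$.

Thus the vectors $w_j-w_i$, $j>i$, make pairwise angles of at most $1/2$. Two such vectors of lengths $s\le t$ are at distance at most $t-s/3$. With $s_i=\min_{j>i}\|w_j-w_i\|$, we obtain

$$\operatorname{diam}\{w_j:j>i\}\le\operatorname{diam}\{w_j:j\ge i\}-s_i/3 .$$

Summing gives $\sum_{i<m}s_i\le3\cdot2^p\ell\le K\ell$. The numbers $t_i=s_i/(K\ell)$ therefore satisfy $\sum_{i<m}t_i\le1$. They also satisfy $t_i\ge12/K$, so $m\le K$.

For $i<m$, let $v$ be the later cell $w_j$ nearest to $w_i$. Then $\|v-x_i\|\le2s_i$. Every survivor $u$ in $Q_i'$ has $\ell\le\|u-x_i\|\le\min\{5\ell,\|v-x_i\|\}$. By (4), $u$ is within $5\ell\sqrt{40t_i}$ of the line through $x_i$ and $v$. Since $\eta\le4\ell/K\le\ell\sqrt{t_i}$, the volume deleted from $Q_i'$ is at most $C_d\ell^dt_i^{(d-1)/2}$.

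The last cube contributes at most $\ell^d$, and

$$\sum_{i<m}t_i^{(d-1)/2}\le\begin{cases}\sqrt K,&d=2,\\ 1,&d\ge3.\end{cases}$$

As $|Q|\ge c_d(K\ell)^d$, the claim follows.

**Step 2: Just before any charge to $Q$, at most half of $Q$ survives.** This is clear for (R1). If (R2) fails at $(w,x)$, each survivor in $Q$ is within $2D$ of $x$ or is not linked to $w$. By (4), the surviving cells lie in a tube of radius $3D+2^pD\sqrt{20c_*}$ around the line through $w$ and $x$. The side of $Q$ is at least $2^pD/(4\sqrt d)$. We choose $c_*$ small, and then $K$ large, so that such a tube covers at most half of $Q$.

**Step 3: Summing over scales.** Say that a dyadic cube of side $2^j\eta$ has *level* $j$. Let $V_j$ be $|E|$ plus the total charge to levels at most $j$. Then $V_0=|E|$, and $V_j=V_n$ for $j\ge n$.

A deletion charged at level at least $j+p$ empties a cube of level at least $j$. It therefore either misses a given cube of level $j$ or empties it. By Step 2, each charged cube of level $j$ is at least half covered by $E$ and by deletions charged below level $j+p$. Step 1 now gives

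$$V_j-V_{j-1}\le2\beta V_{j+p}.$$

For large $K$, we have $\beta\le1/12$ and $(1+8\beta)^p\le2$. We claim that $V_j\le(1+8\beta)V_{j-1}$ for all $j\ge1$. This is trivial for $j>n$. If it holds for all indices above $j$, then $V_{j+p}\le2V_j$. Hence $(1-4\beta)V_j\le V_{j-1}$, which proves it for $j$.

Thus $V_n\le(1+8\beta)^n|E|\le\eta^{-12\beta}|E|$, and we take $\sigma=12\beta$. ∎

### A.2. The Leakage of One Stage

Let $\nu$ be the uniform law on

$$\mathcal M=\{H=H^\top:\ \|H-I\|\le1-3/\kappa\},$$

where the norm is the operator norm. Let $\nu_e$ be the law of $He$, and let $\pi$ be the uniform law of $\xi=(w,H)$ on $\Omega\times\mathcal M$.

**Lemma 5.**

(a) The image of $\nu$ under a linear surjection onto $\mathbb R^d$ depends continuously on the surjection, in total variation.

(b) There is $c_0=c_0(d,\kappa)\in(0,1/2]$ with the following property. If $u,v$ are linked from $x$, $\|u'-u\|\le\|u-x\|/(2\kappa)$ and $\|v'-v\|\le\|v-x\|/(2\kappa)$, then $\nu_{x-u'}$ and $\nu_{x-v'}$ have overlap at least $c_0$.

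*Proof.* If $T^+$ is a right inverse of $T$, then $T'=T\circ(\mathrm{id}+T^+(T'-T))$. A linear change of variables close to the identity changes an integrable density little in $L^1$. This proves (a).

In (b), the vectors $e=x-u'$ and $e'=x-v'$ satisfy $\|e-e'\|\le(1-4/\kappa)(\|e\|+\|e'\|)$. The law $\nu_e$ has positive density inside $B(e,(1-3/\kappa)\|e\|)$, because this ball is the image of the convex body $\mathcal M$. The interiors of the balls for $e$ and $e'$ intersect, so the overlap is positive. Scale invariance, (a) and compactness give a uniform bound. ∎

A measurable oracle $g(x;w,H)\in\mathbb R^d$ is *admissible* if, for each $x$, one of the following holds.

**(O1)** $g(x;w,H)=H(x-w)$ for all $(w,H)$.

**(O2)** For all $w,w'\in\Omega$, the laws of $g(x;w,\cdot)$ and $g(x;w',\cdot)$ under $\nu$ have overlap at least $1/2$.

The next lemma says that, on a robust set, a message that reveals little about $H$ also reveals little about $w$.

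**Lemma 6.** There is $\zeta=\zeta(d,\kappa)\in(0,1/4)$ with the following property. Suppose that:

- $A$ is robust, $W\subset A$ fills at least half of each cell of $A$, and $|W|\ge1-\zeta$;
- $\mathcal A\subset W\times\mathcal M$ has sections with $\nu(\mathcal A_w)\ge1-c_0/4$ for all $w\in W$;
- $M_\xi=M(\cdot\mid g(x;\xi))$ for a Markov kernel $M$, an admissible oracle $g$ and a point $x$.

Let $\bar M$ be the average of $M_\xi$ over $\mathcal A$, and put

$$\Lambda=\int_W\iint_{\mathcal A_w^2}h^2(M_{w,H},M_{w,H'})\,d\nu\,d\nu\,dw .$$

Then $\int_{\mathcal A}h^2(M_\xi,\bar M)\,d\pi\le C(n\Lambda+\eta^d)$.

*Proof.* **Step 1: One link.** For $w,w'\in W$, let $\mathsf d(w,w')^2$ be the mean of $h^2(M_{w,H},M_{w',H'})$ over independent uniform $H\in\mathcal A_w$ and $H'\in\mathcal A_{w'}$. By Minkowski's inequality, $\mathsf d$ satisfies the triangle inequality. Put $\lambda(w)=\mathsf d(w,w)$, so that $\int_W\lambda^2\le2\Lambda$.

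Suppose that the oracle laws at $w$ and $w'$ have overlap at least $c_0$. After conditioning on $\mathcal A_w$ and $\mathcal A_{w'}$, the overlap is at least $c_0/2$. Insert an independent oracle value drawn from the normalized common part. Its density with respect to either conditional law is at most $2/c_0$, so

$$\mathsf d(w,w')\le\sqrt{2/c_0}\,\bigl(\lambda(w)+\lambda(w')\bigr).\tag{5}$$

By convexity, the integral to be bounded is at most $2\iint_{W^2}\mathsf d^2$. Thus (5) settles case (O2). In case (O1), it suffices to find $z\in W$ with $\int_W\mathsf d(w,z)^2\,dw\le C(n\Lambda+\eta^d)$.

**Step 2: Points far from $x$.** Call $w\in W$ *far* if $\|w-x\|>1/(2K)$, and *cheap* if $\lambda(w)^2\le2\Lambda/\zeta$. Cheap points fill all but $2\zeta$ of $\Omega$.

For far $w$, the points $y\in\Omega$ whose segment to $w$ meets $B(x,10r)$ lie in a cone of half-angle $\arcsin(20Kr)$. Choose $r=r(d,\kappa)$ so small that these points have volume below $1/2$. Any two far points are then joined by two segments in $\Omega$ that avoid $B(x,10r)$.

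Choose $\zeta$ so that every point of $\Omega$ is within $r$ of a cheap point. Subdivide the path into steps of length at most $r$, and move its interior vertices to nearby cheap points. Consecutive vertices are within $3r$ of each other and at least $9r$ from $x$, so they are linked. Fix a cheap far point $z$. Lemma 5 and (5) give

$$\mathsf d(w,z)\le C\bigl(\lambda(w)+\sqrt\Lambda\bigr)\qquad\text{for all far }w.\tag{6}$$

**Step 3: Points near $x$.** Let $w\in W$ satisfy $10\kappa\sqrt d\,\eta\le\|w-x\|\le1/(2K)$, and let $u_0$ be its cell. Repeated use of (R2) gives cells $u_0,u_0',u_1,u_1',\dots,u_m$ of $A$ with

$$\|u_j'-u_j\|\le\tfrac12\|u_j-x\|,\qquad\|u_{j+1}-x\|\ge2\|u_j-x\|,\qquad 1/K<\|u_m-x\|\le1 .$$

Consecutive cells of this chain are linked.

For each cell $u$ of the chain after $u_0$, take the dyadic cube containing $u$ whose diameter lies in $(\|u-x\|/(4\kappa),\ \|u-x\|/(2\kappa)]$. By (R1), it meets $W$ in volume at least $c\|u-x\|^d$. It therefore contains a point of $W$ with $\lambda^2\le C\Lambda\|u-x\|^{-d}$. Replace $u$ by this point, and replace $u_0$ by $w$.

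By Lemma 5(b), inequality (5) applies along the new chain, and its last point is far. Summing a geometric series and using (6), we obtain

$$\mathsf d(w,z)^2\le C\bigl(\lambda(w)^2+\Lambda\|w-x\|^{-d}\bigr).$$

This bound and the square of (6) integrate to at most $Cn\Lambda$. The remaining points have volume at most $C\eta^d$, and $\mathsf d\le1$. ∎

Now consider any procedure that chooses queries adaptively and receives messages whose laws depend only on the history and on an admissible oracle $g(x;\xi)$. Stop it after $R$ rounds, or as soon as a query is within $R^{-2}$ of $w$. In the latter case the query is recorded but not answered. Let $P_\xi$ be the law of the stopped transcript, and put

$$\Delta=\mathbb E\,h^2(P_{w,H},P_{w,H'}),$$

where $w,H,H'$ are independent and uniform.

**Lemma 7.** There is $R_0=R_0(d,\kappa)$ with the following property. If $R\ge R_0$ and $\Delta\le R^{-3\sigma}$, then with probability at least $1/8$, over $\xi\sim\pi$ and the transcript, none of the $R$ queries is within $R^{-2}$ of $w$.

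*Proof.* Choose $n$ with $R^{-2}/2<\eta\le R^{-2}$.

**Step 1: A reference process.** We construct a transcript law $\mathbb Q$ that does not depend on $\xi$, together with a growing set $\mathcal L$ of *lost* pairs, initially empty.

Given $\mathcal L$, call $w$ *bad* if $\nu(\mathcal L_w)>c_0/4$. Let $E$ be the union of the cells that are more than half bad, and let $W$ be the set of non-bad points of $A(E)$. Put $\mathcal A=(W\times\mathcal M)\setminus\mathcal L$ if $|W|\ge1-\zeta$, and $\mathcal A=\emptyset$ otherwise. The set $\mathcal A$ shrinks as $\mathcal L$ grows. Markov's inequality and Lemma 4 give

$$|\Omega\setminus W|\le C\eta^{-\sigma}\pi(\mathcal L).\tag{7}$$

Set $Y(\xi)=1$ for all $\xi$. Round $t$ proceeds as follows.

1. Draw the query $x$ by the procedure's rule, and add all pairs with $\|w-x\|\le R^{-2}$ to $\mathcal L$. Let $\mathcal A_t$ be the resulting set $\mathcal A$.
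2. Draw the message from the average $\bar M_t$ of the message laws $M_{t,\xi}$ over $\mathcal A_t$. If $\mathcal A_t$ is empty, use the message law of any fixed $\xi$.
3. For $\xi\in\mathcal A_t$, multiply $Y(\xi)$ by the likelihood ratio of $M_{t,\xi}$ to $\bar M_t$ at this message. Add $\xi$ to $\mathcal L$ if $Y(\xi)\notin[1/2,2]$.

Jointly measurable likelihood ratios exist because the message spaces are standard Borel. On histories along which $\xi$ remains in $\mathcal A$, we have $P_\xi\ge Y(\xi)\,\mathbb Q\ge\mathbb Q/2$ as measures.

**Step 2: The total leakage is small.** Let $\xi=(w,H)$ and $\xi'=(w,H')$, and consider the measure $\sqrt{dP_\xi\,dP_{\xi'}}$ on histories. Appending a query preserves its mass. Appending a message multiplies the mass at each history by $1-h^2(M_{t,\xi},M_{t,\xi'})$. Therefore

$$h^2(P_\xi,P_{\xi'})\ge\tfrac12\,\mathbb E_{\mathbb Q}\sum_t\mathbf 1[\xi,\xi'\in\mathcal A_t]\,h^2(M_{t,\xi},M_{t,\xi'}).$$

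Let $\Lambda_t$ be the quantity of Lemma 6 in round $t$, with $\Lambda_t=0$ if $\mathcal A_t$ is empty. Integration gives $\mathbb E_{\mathbb Q}\sum_t\Lambda_t\le2\Delta$.

**Step 3: Few pairs are lost.** For $\xi\in\mathcal A_t$, the likelihood ratio in round $t$ has mean at most $1$, and its square root has mean $1-h^2(M_{t,\xi},\bar M_t)$. The expected increase of $(\sqrt{Y(\xi)}-1)^2$ is thus at most

$$2\sqrt{Y(\xi)}\,h^2(M_{t,\xi},\bar M_t)\le3h^2(M_{t,\xi},\bar M_t).$$

Leaving $[1/2,2]$ forces $(\sqrt Y-1)^2>1/12$. The pairs lost through proximity to a query have measure at most $CR\eta^d$. Lemma 6 and Step 2 now give, at the end of the process,

$$\mathbb E_{\mathbb Q}\,\pi(\mathcal L)\le C(n\Delta+R\eta^d).$$

By (7), and since $\sigma\le1$ and $d\ge2$,

$$\mathbb E_{\mathbb Q}|\Omega\setminus W|\le C\bigl(R^{-\sigma}\log R+R^{-1}\bigr).$$

For large $R_0$, this is at most $\zeta/2$. With $\mathbb Q$-probability at least $1/2$, the final set $\mathcal A$ then has $\pi(\mathcal A)\ge1/2$. Each pair in it has been missed by all queries and has $Y\ge1/2$. The required probability is therefore at least $1/8$. ∎

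### A.3. Proof of Theorem 3

**Step 1: Changing a quadratic locally.** For a large constant $b\ge\sqrt d+1$, let $\chi(x)=\chi_0(x/b)$ be a smooth cutoff that equals $1$ on $B(0,b)$ and vanishes outside $B(0,2b)$. Let $\psi$ be a smooth radial cutoff with values in $[0,1]$ that equals $1$ on $B(0,2b)$. Choose it so that its first two derivatives with respect to $\log\|x\|$ are at most $1/b$ in absolute value, and so that it is supported in the interior of a ball $B(0,b')$.

For $G,H\in\mathcal M$ and $w\in\Omega$, define

$$\phi_{G,w,H}(x)=\tfrac12\psi(x)\,x^\top(H-G)x-\chi(x)\,x^\top Hw .$$

The Hessian of $\frac12x^\top Gx+\phi_{G,w,H}$ is within $C_d/b$ of $(1-\psi)G+\psi H\in\mathcal M$. Since $\rho>1-2/\kappa$, this function belongs to $\mathcal F$ for large $b$.

For fixed $G$ and large $b=b(d,\kappa)$, its gradient is an admissible oracle:

- For $\|x\|\le b$, it equals $H(x-w)$, which gives (O1).
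- For $\|x\|\ge2b$, it does not depend on $w$, which gives (O2).
- In between, it equals $Hx-\chi Hw-(x^\top Hw)\nabla\chi$. After division by $\|x\|$, this is a linear map of $H$ within $C_d/b$ of $H\mapsto Hx/\|x\|$. By Lemma 5(a) and compactness of the sphere, the law of the gradient is within total variation $1/4$ of $\nu_x$ for every $w$. This gives (O2).

**Step 2: Nested instances.** Draw $w_j\in\Omega$ and $H_j,H_j'\in\mathcal M$ independently and uniformly for $j\ge1$. Put $R_j=\max\{R_0,\lfloor j^{1/(3\sigma)}\rfloor\}$, and define

$$o_1=0,\quad s_1=1/b',\quad o_{j+1}=o_j+s_jw_j,\quad s_{j+1}=\frac{s_j}{b'R_j^2},\quad B_j=B(o_j,b's_j).$$

Then $B_{j+1}\subset B(o_j,bs_j)\subset B_j$. Starting from $H_0=I$ and $q_0=\frac12\|x\|^2$, let

$$q_j(x)=q_{j-1}(x)+s_j^2\,\phi_{H_{j-1},w_j,H_j}\bigl((x-o_j)/s_j\bigr).$$

By induction, $q_j\in\mathcal F$, and on $B_{j+1}$ it equals $\frac12(x-o_{j+1})^\top H_j(x-o_{j+1})$ plus a constant. The increments are summable in $C^1$, so $q_j$ converges to some $q\in\mathcal F$. Its minimizer is $w^*=\lim_j o_j\in B(0,1)$, and $q=q_j$ outside $B_{j+1}$. Since $b'\ge2b$,

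$$x\notin B_j\ \Longrightarrow\ \|x-w^*\|\ge s_j\ge\exp(-Cj\log(j+1)).\tag{8}$$

Construct $q'$ in the same way from the $w_j$ and $H_j'$. It has the same balls $B_j$ and the same minimizer.

After each round, insert a dummy round that queries the current estimate and receives constant answers. This does not affect privacy, and $\bar w_k$ becomes the query of round $2k$. Let $f$ faulty agents send a constant message. Let $\mathbb P$ be the joint law of all parameters and the transcript when the other agents hold $q$. Define $\mathbb P'$ likewise with $q'$.

**Step 3: Privacy limits singularity.** Fix the parameters, and let $P$ be the transcript law when all non-faulty agents hold $q$. Let $Z^i$ be the likelihood ratio to $P$ of the law in which agent $i$ alone switches to $q'$. By (2) and Definition 2, $P(Z^i=0)\le\delta$.

Given the history, the agents randomize independently. On every finite transcript, the likelihood ratio for switching all agents is therefore the product of the individual ratios. In the limit it equals $\prod_iZ^i$, which vanishes with probability at most $(N-f)\delta$. Using (2) and integrating over the parameters, we obtain

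$$\mathbb P'(E)=0\ \Longrightarrow\ \mathbb P(E)\le(N-f)\delta .\tag{9}$$

**Step 4: The leaks are summable.** Let $\tau_j$ be the first round whose query lies in $B_j$. Let $\mathcal G_j$ be generated by the parameters of index at most $j$ and by the transcript through the query of round $\tau_{j+1}$. If $\tau_{j+1}=\infty$, include the whole transcript. Under both laws, the parameters of index greater than $j$ are independent of $\mathcal G_j$.

Condition on $\mathcal G_{j-1}$, with $\tau_j<\infty$, and use the coordinates $(x-o_j)/s_j$. From round $\tau_j$ until a query enters $B_{j+1}$, the protocol is a procedure of the kind considered in Lemma 7, with $\xi=(w_j,H_j)$ and $R=R_j$. Its oracle is admissible inside $B_j$ by Step 1. Outside $B_j$, the oracle does not depend on $\xi$. Let $\Delta_j$ be the corresponding value of $\Delta$, and set $\Delta_j=0$ if $\tau_j=\infty$.

Write $P_{w,H}$ and $P'_{w,H'}$ for the stopped laws of this stage under $\mathbb P$ and $\mathbb P'$. For independent $H,H',H''$, the triangle inequality through $P'_{w,H'}$ gives

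$$\Delta_j=\mathbb E\,h^2(P_{w,H},P_{w,H''})\le4\,\mathbb E\,h^2(P_{w,H},P'_{w,H'}).$$

Let $Z_j$ be the likelihood ratio of $\mathbb P'$ to $\mathbb P$ on $\mathcal G_j$. The stopped transcript of stage $j$ is $\mathcal G_j$-measurable, so

$$\mathbb E\bigl[\sqrt{Z_j}\bigm|\mathcal G_{j-1}\bigr]\le\sqrt{Z_{j-1}}\,(1-\Delta_j/4).$$

Summing yields $\mathbb E\sum_j\sqrt{Z_{j-1}}\,\Delta_j\le4$. Hence $\sum_j\Delta_j<\infty$ almost surely on the event $\{\lim_jZ_j>0\}$. By (2) and (9), this event has probability at least $1-(N-f)\delta$.

**Step 5: Summable leaks force slow stages.** Call stage $j$ *slow* if $\tau_j=\infty$ or $\tau_{j+1}\ge\tau_j+R_j$. This event belongs to $\mathcal G_j$. For large $j$, we have $1/j\le R_j^{-3\sigma}$. By Lemma 7, on $\{\Delta_j\le1/j\}$ the stage is slow with conditional probability at least $1/8$, given $\mathcal G_{j-1}$.

Consider the event that at least $J/2$ indices $j\in(J,2J]$ have $\Delta_j\le1/j$, yet none of these stages is slow. For large $J$, its probability is at most $(7/8)^{J/2}$. By the Borel–Cantelli lemma, it almost surely occurs for only finitely many $J$.

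The number of indices $j\in(J,2J]$ with $\Delta_j>1/j$ is at most $2J\sum_{j>J}\Delta_j$. If $\sum_j\Delta_j<\infty$, this is below $J/2$ for large $J$. Thus, with probability at least $1-(N-f)\delta$, every sufficiently late block $(J,2J]$ contains a slow stage. On this event, $\tau_{2J+1}>R_J$ for all large $J$.

Take $J=\lceil(2k+1)^{3\sigma}\rceil$, so that $R_J\ge2k$. Then $\bar w_k\notin B_{2J+1}$, and (8) gives

$$\|\bar w_k-w^*\|\ge\exp(-Ck^{3\sigma}\log k)\ge\exp(-k^{4\sigma})$$

for all large $k$. The probability bound holds on average over the parameters, so it holds for at least one fixed $q$. Setting $\theta_2=4\sigma=C_d\kappa^{-a}$ completes the proof. ∎
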